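\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,graphicx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{A\!}
\newtheorem{AssumptionW}{W\!}
\newtheorem{AssumptionC}{C\!}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Train}{\textsf{Train}}
\allowdisplaybreaks

\title{Bias-free Schemes for Performative Prediction\\ with Generic Nonconvex Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

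\begin{document}
\maketitle

\begin{abstract}
In performative prediction with a general smooth nonconvex loss, the known guarantees for stochastic gradient methods stop at a bias. A stable model may not even exist, however weak the distribution shift is. This paper shows that both obstacles can be overcome for generic losses. Fix any smooth loss with weight decay and any distribution map, and add a Gaussian linear term with standard deviation $s$ in each of the $d$ coordinates. Let $\rho$ be the sensitivity of the gradient to the deployed model, and let $R$ be the radius to which weight decay confines the model. Suppose that $\rho\lesssim ps/(R\sqrt d)$, up to a squared logarithm. We prove that with probability $1-p$, SGD with greedy deployment, after a polynomial-time warm start, converges at rate $O(1/T)$ to an \emph{exact} strict local minimizer of the risk on the distribution that this minimizer induces. The smoothness constants enter the condition only through the logarithm. With one more logarithm, there is a unique performatively stable model, and repeated risk minimization converges to it linearly from every initialization. The condition is optimal up to logarithmic factors, since beyond it there may be no locally stable model.
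\end{abstract}

\section{Introduction}
A lender that updates its scoring model changes how applicants present themselves, and so changes the data on which the next model is trained. \citet{perdomo2020performative} describe such feedback by a map $\theta\mapsto\cD(\theta)$ from deployed models to data distributions. A model is \emph{performatively stable} (PS) if it minimizes the expected loss on the distribution that it induces. The simplest way to look for one is SGD with greedy deployment (SGD-GD),
\begin{equation}\label{eq:sgd0}
\theta_{t+1}=\theta_t-\gamma_{t+1}\nabla\ell(\theta_t;Z_{t+1}),\qquad Z_{t+1}\sim\cD(\theta_t).
\end{equation}
When the loss is strongly convex and the shift is weak relative to the curvature, there is a unique PS model. Repeated risk minimization (RRM) converges to it linearly \citep{perdomo2020performative}, and SGD-GD converges to it at rate $O(1/T)$ \citep{mendler2020stochastic}.

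\citet{li2024stochastic} began the study of general smooth nonconvex losses. They relaxed stability to a first-order condition, called stationary performative stability (SPS). For an $\epsilon$-sensitive map, they showed that SGD-GD brings the squared gradient down to $O(\epsilon)$, and that lazy deployment brings it down to $O(\epsilon^2)$. Their bounds do not go below these levels, and do not say whether the models settle. The bias remains in the variance-reduced method of \citet{xie2026sprint}, who leave its removal as an open problem.

This paper recovers exact convergence for \emph{most} nonconvex problems, in the sense of smoothed analysis \citep{spielman2004smoothed}. An adversary chooses the loss and the distribution map, and the loss is then tilted by a small random linear term. We find that a tilt of size $s$ does the work of a strong convexity modulus of order $s/(R\sqrt d)$, although it does not change the Hessian at any point. Table~\ref{tab1} compares the results.

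\begin{table}[t]
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{lllll}
\toprule
\bfseries Literature & \bfseries Loss & \bfseries Algorithm & \bfseries Rate & \bfseries Solution\\
\midrule
\citet{perdomo2020performative} & strongly convex & RRM & linear & PS\\
\citet{mendler2020stochastic} & strongly convex & SGD-GD & $O(T^{-1})$ & PS\\
\citet{li2024stochastic} & nonconvex & SGD-GD & $O(T^{-1/2})$ & $O(\epsilon)$-SPS\\
\citet{li2024stochastic} & nonconvex & lazy SGD & $O(T^{-1/2})$ & $O(\epsilon^2)$-SPS\\
\citet{xie2026sprint} & nonconvex, finite sum & SVRG & $O(T^{-1})$ & $O(\epsilon^2+\epsilon^4)$-SPS\\
\midrule
\bfseries Theorem~\ref{thm:main} & nonconvex, random tilt & warm start, SGD-GD & $O(T^{-1})$ & exact LPS\\
\bfseries Theorem~\ref{thm:rrm} & nonconvex, random tilt & RRM & linear & PS\\
\bottomrule
\end{tabular}}
\caption{\textbf{Comparison with earlier guarantees.} An LPS solution (Definition~\ref{def:lps}) is a $0$-SPS solution that is also a strict local minimizer. The last two rows hold with high probability under condition \eqref{eq:cond}.}\label{tab1}
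\end{table}

\paragraph{Related Works.}
Exact convergence without convexity in $\theta$ has so far relied on special structure. \citet{mofakhami2023performative} analyze RRM for losses that are strongly convex in the prediction. \citet{hardt2026retraining} treats strong feedback in prediction space, mainly for affine retraining maps. \citet{farina2026stability,farina2026stabilizing} dispense with sensitivity assumptions by seeking stable \emph{mixtures} of models, whereas we seek a single model. In the worst case, finding a stable model is PPAD-hard just beyond the contraction threshold, even for a quadratic loss \citep{anagnostides2026complexity}.

Random linear terms have long been used to remove degeneracy. Almost every tilt makes all critical points of a smooth function nondegenerate, by Sard's theorem; see \citet{drusvyatskiy2016generic} for extensions. The isolation lemma \citep{mulmuley1987matching,beier2006typical} and the stability of the perturbed leader \citep{agarwal2019learning,suggala2020online} are quantitative statements of this kind. They concern the global minimizer of an objective that is fixed before the tilt is drawn. Perturbations that follow a random walk appear in \citet{devroye2013prediction}. Our analysis of a single training epoch adapts the localization and coupling arguments of \citet{jin2021nonconvex}. Measuring progress on the most recently induced distribution is the time-varying Lyapunov idea of \citet{li2024stochastic}.

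\paragraph{Our Contributions.}
\begin{itemize}[leftmargin=*]
\item We give a polynomial-time stochastic scheme that converges with no bias for generic nonconvex losses (Theorem~\ref{thm:main}). Its limit is a strict local minimizer on its own distribution. A variant works when the learner does not know the tilt (Corollary~\ref{cor:blind}).
\item The main tool is an isolation argument for the \emph{local} minimizers that an algorithm reaches, which remains valid when the objective depends on the minimizer (Lemmas~\ref{lem:epoch}--\ref{lem:budget}).
\item We prove existence and uniqueness of a PS solution, and global linear convergence of RRM, for generic nonconvex losses (Theorem~\ref{thm:rrm}).
\item We show that the sensitivity condition is optimal up to logarithmic factors (Theorem~\ref{thm:lower}). Thus the threshold up to which locally stable models can be found efficiently nearly equals the threshold up to which they can be guaranteed to exist.
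\end{itemize}
\S\ref{sec:setup} defines the solution concept and the perturbation. \S\ref{sec:main} presents the scheme and its analysis, \S\ref{sec:rrm} treats RRM, and \S\ref{sec:lower} gives the matching example.

\paragraph{Notations.}
We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, and $\BB(x,r)$ for a closed ball. Gradients and Hessians act on the first argument. The Wasserstein-1 distance $W_1$ uses the Euclidean norm, and $\delta_{TV}$ is the total variation distance.

\section{Local Condition for Performative Stability}\label{sec:setup}
Let $\ell(\theta;z)$ be a loss on $\RR^d\times\mathsf Z$, and let $\beta>0$ be a weight decay coefficient, as in both experiments of \citet{li2024stochastic}. For a \emph{tilt} $a\in\RR^d$, define
\begin{equation}\label{eq:J}
\ell_a(\theta;z)=\ell(\theta;z)+\frac\beta2\norm\theta^2-\ip a\theta,\qquad
J_a(\theta;u)=\EE_{Z\sim\cD(u)}[\ell_a(\theta;Z)],\qquad J=J_0 .
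\end{equation}
Up to a constant, the tilt moves the center of the weight decay from $0$ to $a/\beta$. The loss $\ell$ and the map $\cD$ are fixed first. Then $a\sim\cN(0,s^2I)$ is drawn, and the learner must solve the problem with loss $\ell_a$. The learner cannot choose $a$.

Let $\cT_a(u)=\arg\min_\theta J_a(\theta;u)$. A model $\theta$ is PS if $\theta\in\cT_a(\theta)$, and it is $\delta$-SPS if $\norm{\nabla J_a(\theta;\theta)}^2\le\delta$. Even a $0$-SPS solution can be a local maximizer of the risk on its own distribution. We therefore ask for more.

\begin{Def}[Locally performatively stable solution]\label{def:lps}
Let $\mu>0$. A model $\theta^\star$ is a $\mu$-LPS solution if
$\nabla J_a(\theta^\star;\theta^\star)=0$ and $\nabla^2J_a(\theta^\star;\theta^\star)\succeq\mu I$.
\end{Def}

Two difficulties separate this goal from the classical isolation results. First, a nonconvex risk can have exponentially many local minimizers, and the one that gradient descent reaches depends on the tilt. A union bound over all of them gives only exponentially small curvature. Second, we need curvature of $J_a(\cdot\,;\theta^\star)$, and this function depends on the tilt through $\theta^\star$. So the tilt is not independent of the objective that it perturbs.

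We handle both by letting the tilt move along a random path that ends at $a$. Each step of the path is then fresh randomness for the model and the distribution reached so far.

\section{Main Results}\label{sec:main}
The following assumptions are in force throughout.
\begin{Assumption}\label{a:smooth}
There are $L\ge\beta$ and $H>0$ such that, for all $z$, the loss $\ell(\cdot\,;z)$ is twice differentiable, $\norm{\nabla^2\ell(\cdot\,;z)+\beta I}\le L$, and $\nabla^2\ell(\cdot\,;z)$ is $H$-Lipschitz.
\end{Assumption}
\begin{Assumption}\label{a:grad}
There is $G>0$ such that $\norm{\nabla\ell(\theta;z)}\le G$ for all $\theta,z$.
\end{Assumption}
\noindent We also assume \emph{one} of two sensitivity conditions.
\begin{AssumptionW}\label{a:w}
$W_1(\cD(u),\cD(u'))\le\epsilon\norm{u-u'}$ for all $u,u'$, and $\nabla\ell(\theta;\cdot)$ is $L_z$-Lipschitz for all $\theta$. In this case set $\rho=L_z\epsilon$.
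\end{AssumptionW}
\begin{AssumptionC}\label{a:c}
$\delta_{TV}(\cD(u),\cD(u'))\le\epsilon\norm{u-u'}$ for all $u,u'$. In this case set $\rho=2G\epsilon$.
\end{AssumptionC}
\noindent W\ref{a:w} is the condition of \citet{perdomo2020performative}. Smoothness, A\ref{a:grad} and C\ref{a:c} appear in the lazy deployment theorem of \citet{li2024stochastic}, and the Lipschitz Hessian is our addition. We use sensitivity only through the next lemma, proved in \S\ref{app:sens}.

\begin{Lemma}\label{lem:sens}
For all $\theta,\theta',u,u'\in\RR^d$,
\begin{align}
\norm{\nabla J(\theta;u)-\nabla J(\theta;u')}&\le\rho\norm{u-u'},\label{eq:s1}\\
|J(\theta;u)-J(\theta';u)-J(\theta;u')+J(\theta';u')|&\le\rho\norm{u-u'}\,\norm{\theta-\theta'},\label{eq:s2}\\
\norm{\nabla^2J(\theta;u)-\nabla^2J(\theta;u')}&\le2\sqrt{H\rho\norm{u-u'}}.\label{eq:s3}
\end{align}
\end{Lemma}

Fix a failure probability $p\in(0,1)$ and a tilt size $0<s\le G\sqrt{p/(4d)}$. Put
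\begin{equation}\label{eq:par1}
R=\frac{3G}\beta,\qquad \mu=10^{-6}\frac{ps}{R\sqrt d},\qquad \nu=\frac{\sqrt p\,\mu^2}{128H}.
\end{equation}
Note that $\mu\le\beta\le L$. We have not optimized the numerical constants. Let $m\ge4$ be the least integer for which
\begin{equation}\label{eq:par2}
\sigma=\frac{s}{m\sqrt d}\quad\text{and}\quad h=2^{-m/2}\sigma\quad\text{satisfy}\quad h\le\nu\sqrt{\mu/L}.
\end{equation}
Then $2^m\le\max\{16,\,s^2L/(d\nu^2\mu)\}$, so $m$ is logarithmic in the problem parameters. Our condition on the sensitivity is
\begin{equation}\label{eq:cond}
\rho\le\frac{\mu}{m^2}=\frac{10^{-6}}{m^2}\cdot\frac{ps}{R\sqrt d}.
\end{equation}

\subsection{A Warm Start by Lazy Deployment}
Call a pair $(x,b)$ of a model and a tilt \emph{regular} if
\begin{equation}\label{eq:regular}
\norm{\nabla J_b(x;x)}\le\nu\qquad\text{and}\qquad\nabla^2J(x;x)\succeq\mu I .
\end{equation}
The warm start looks for an $x$ such that $(x,a)$ is regular. Its remaining parameters are
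\begin{gather*}
\eta=\frac1{8m},\qquad \kappa_k=\eta h2^{k/2},\qquad \zeta=\frac{\eta h}{100},\qquad K=\Big\lceil\frac L\mu\Big\rceil,\qquad q=\frac{s}{\sqrt{s^2+\sigma^2}},\\
M=\Big\lceil\frac{2Gm^2\sqrt d}{s}\Big\rceil,\qquad N=M2^m,\qquad B=\Big\lceil\frac{8N(K+3)G^2}{p\zeta^2}\Big\rceil .
\end{gather*}
The following recursive routine acts on a global working tilt $b$. Every estimate in it is an average over $B$ fresh samples.

\medskip\noindent\fbox{\begin{minipage}{.97\linewidth}
$\Train(k,x)$:
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item If $k=0$, run one \emph{epoch}. Set $b\leftarrow b+hg$ with a fresh $g\sim\cN(0,I)$, and deploy $x$. If $\norm b\le2G$, let $y$ be the result of $K$ minibatch SGD steps on $J_b(\cdot\,;x)$ from $x$, with step size $1/L$. Otherwise let $y=x$. The candidates are $x,y$.
\item If $k\ge1$, let $y=\Train(k-1,x)$ and then $w=\Train(k-1,y)$. Deploy $x$ again. The candidates are $x,y,w$.
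\item With the current $b$, estimate the \emph{gain} $\Gamma(v)=J_b(x;x)-J_b(v;x)$ of each candidate $v$. Return the candidate that maximizes the estimate plus $\kappa_k\norm{v-x}$.
\end{enumerate}
\end{minipage}}
\medskip

The \emph{reference process} starts from $x=0$ and $b\sim\cN(0,s^2I)$, and repeats the block
\begin{equation}\label{eq:block}
x\leftarrow\Train(m,x),\qquad b\leftarrow qb
\end{equation}
$M$ times. It has $N$ epochs. The \emph{state} of an epoch is the pair $(x,b)$ at the moment the epoch is entered, before $b$ is incremented.

The \emph{warm start} picks $n\in\{1,\dots,N\}$ uniformly. It draws the path of tilts conditioned on the $n$th state having tilt $a$, runs the process along this path, and outputs the model of the $n$th state. The path is Gaussian and does not depend on the models, so the conditioning is a linear correction of an unconditioned path. The warm start uses at most $2N$ deployments and $N(K+3)B$ samples. Both numbers are polynomial in $d,L,G,H,1/\beta,1/s,1/p$.

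Call a gradient estimate \emph{accurate} if its error is at most $\zeta$. Call an estimate of $\Gamma(v)$ accurate if its error is at most $\zeta\norm{v-x}$. For the rest of this subsection we study the reference process with every inaccurate estimate replaced by the exact value. All its models lie in $\BB(0,R)$, because an SGD step from this ball ends at norm at most $(1-\beta/L)R+3G/L=R$.

If a call $\Train(k,x)$ returns $\hat v$, define its \emph{score} as $S=\Gamma(\hat v)+(\kappa_k+\zeta)\norm{\hat v-x}$. By accuracy and the selection rule,
\begin{equation}\label{eq:select}
S\ge\Gamma(v)+(\kappa_k-\zeta)\norm{v-x}\quad\text{for every candidate }v .
\end{equation}
In particular $S\ge0$. Say that an epoch is \emph{marked} if its state $(x,b)$ has $\norm b\le G$ and is not regular. The first step of the analysis shows that a random change of the tilt lets SGD make progress at a marked epoch, even if $x$ is a degenerate local minimizer. The proof is in \S\ref{app:epoch}.

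\begin{Lemma}\label{lem:epoch}
Conditionally on the past, a marked epoch has expected score at least $S_0:=h^2/(4000\mu)$.
\end{Lemma}

Without performativity, the gains of successive epochs would add up in expectation, because the tilt is a martingale within a block. With performativity, each deployment can undo part of the earlier gain. Charging this loss to the length of the trajectory is what produces the bias in \citet{li2024stochastic}. The next lemma charges it to the score itself. If two candidates are far apart, the later increments of the tilt separate their risks, and the option to return to either one is worth more than the loss.

\begin{Lemma}\label{lem:tree}
Suppose that $\rho\le\mu/m^2$. Let $U$ be the number of marked epochs within a call of level $k\le m$. Conditionally on the past at the start of the call,
\[
\EE[S]\ge(1+8\eta)^{-k}S_0\,\EE[U]\ge e^{-1}S_0\,\EE[U].
\]
\end{Lemma}
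\begin{proof}
We use induction on $k$. The case $k=0$ follows from Lemma~\ref{lem:epoch} and $S\ge0$.

Let $k\ge1$. Write $\Gamma_i,S_i,U_i$ for the gain of the returned model, the score and the count in the two subcalls, $i=1,2$. Let $b',b''$ be the tilts at their ends, and let $\EE'$ condition on everything up to the end of the first. Put
\[
r=h2^{(k-1)/2},\qquad D=\norm{y-x},\qquad D'=\norm{w-y},\qquad \xi=\ip{b''-b'}{y-x}.
\]
Under $\EE'$ we have $\xi\sim\cN(0,r^2D^2)$. The definition of the gain and \eqref{eq:s2} give
\[
\Gamma(y)=\Gamma_1+\xi,\qquad \Gamma(w)\ge\Gamma_1+\xi+\Gamma_2-\rho DD'.
\]
Let $\kappa=\kappa_k-\zeta$ and $\kappa'=\kappa_{k-1}+\zeta$, so that $S_1=\Gamma_1+\kappa'D$ and $S_2=\Gamma_2+\kappa'D'$. Since $\kappa_{k-1}=\eta r$, $\kappa_k=\sqrt2\eta r$ and $\zeta\le\eta r/100$, we have $\kappa-\kappa'\ge\eta r/3$ and $\kappa+\kappa'\le2.5\eta r$.

Applying \eqref{eq:select} to $x$ and $y$ gives $S\ge\max\{0,S_1+\xi\}\ge\max\{0,\xi\}$. Hence
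\begin{equation}\label{eq:option}
\EE'[S]\ge S_1\qquad\text{and}\qquad\EE'[S]\ge\frac{rD}{\sqrt{2\pi}}\ge\frac{rD}3 .
\end{equation}
Applying \eqref{eq:select} to $w$, with $\norm{w-x}\ge D'-D$, gives
\begin{equation}\label{eq:add}
S\ge S_1+S_2+\xi-(\kappa+\kappa')D+(\kappa-\kappa'-\rho D)D'.
\end{equation}

\emph{Case $\rho D\le\eta r/3$.} The last term of \eqref{eq:add} is nonnegative, and $(\kappa+\kappa')D\le8\eta\,\EE'[S]$ by \eqref{eq:option}. Therefore $(1+8\eta)\EE'[S]\ge S_1+\EE'[S_2]$.

\emph{Case $\rho D>\eta r/3$.} By \eqref{eq:option} and $\eta^2/\rho\ge1/(64\mu)$,
\[
(1+8\eta)\EE'[S]\ge S_1+\frac{8\eta^2r^2}{9\rho}\ge S_1+\frac{r^2}{72\mu}\ge S_1+2^{k-1}S_0 .
\]

Use the induction hypothesis for the second subcall in the first case, and $U_2\le2^{k-1}$ in the second. In both cases,
\[
(1+8\eta)\EE'[S]\ge S_1+(1+8\eta)^{-(k-1)}S_0\,\EE'[U_2].
\]
Take expectations and apply the induction hypothesis to $S_1$. Finally, $(1+8\eta)^m\le e$.
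\end{proof}

The total score cannot be large, since the risk is bounded on $\BB(0,R)$ and the contraction in \eqref{eq:block} changes it only slightly. This bounds the number of marked epochs; see \S\ref{app:budget}.

\begin{Lemma}\label{lem:budget}
Under \eqref{eq:cond}, a uniformly chosen epoch of the reference process is marked with probability at most $p/40$. Moreover, for every $n$, the density of $\cN(0,s^2I)$ is at most twice the density of the tilt in the $n$th state.
\end{Lemma}

\subsection{Convergence of SGD-GD without Bias}
After the warm start we run \eqref{eq:sgd0} on $\ell_a$, with one sample per deployment:
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\gamma_{t+1}\nabla\ell_a(\theta_t;Z_{t+1}),\qquad
\gamma_{t+1}=\frac{8}{\mu(t+t_0)},\qquad
t_0=\frac{128L^2}{\mu^2}+\frac{2^{17}G^2H^2}{p\mu^4}.
\end{equation}
The following theorem is proved in \S\ref{app:main}.

\medskip\noindent\fbox{\begin{minipage}{.97\linewidth}
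\begin{Theorem}\label{thm:main}
Assume A\ref{a:smooth}, A\ref{a:grad}, either W\ref{a:w} or C\ref{a:c}, and \eqref{eq:cond}. Let $a\sim\cN(0,s^2I)$, and let $\theta_0$ be the output of the warm start. There is an event $\mathcal E$, of probability at least $1-p$ over $a$, the scheme and the samples, on which the iterates \eqref{eq:sgd} converge to a $(\mu/2)$-LPS solution $\theta^\star$. For all $t\ge0$,
\begin{equation}\label{eq:rate}
\EE\big[\norm{\nabla J_a(\theta_t;\theta_t)}^2\,\mathbf 1_{\mathcal E}\big]\le\frac{16L^2R^2t_0}{t+t_0}.
\end{equation}
With exact gradients and constant step size $\mu/(16L^2)$, with probability at least $1-p$ we have
$\norm{\theta_t-\theta^\star}^2\le4R^2\big(1-\mu^2/(64L^2)\big)^t$ for all $t$.
\end{Theorem}
\end{minipage}}
\medskip

The bound \eqref{eq:rate} tends to zero at a fixed sensitivity and a fixed gradient variance. For a convex $\ell$, the classical condition for such a result is $\rho<\beta$. Condition \eqref{eq:cond} multiplies its right side by $ps/(G\sqrt d)$, up to logarithmic factors. The constant $L$, which bounds the negative curvature of the loss, appears only inside $m$.

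The warm start uses the value of $a$. This value is available when, for example, the weight decay is centered at a random initialization. If the tilt is instead an unknown feature of the problem, a smaller but still polynomial sensitivity suffices; see \S\ref{app:blind}.

\begin{Corollary}\label{cor:blind}
Suppose that the learner can evaluate $\ell_a$ and $\nabla\ell_a$ on samples but does not know $a$. Let $\mu=10^{-7}p^3s^2/(GRd)$ and $\sigma=ps/(4\sqrt d)$, and define $\nu,m,h$ from them as in \eqref{eq:par1} and \eqref{eq:par2}. If $\rho\le\mu/m^2$, there is a polynomial-time warm start for which the conclusions of Theorem~\ref{thm:main} hold.
\end{Corollary}

\begin{Remark}
The guarantees concern the tilted problem. They cannot hold for every tilt: for each $0<\rho\le\beta$, the example of \S\ref{sec:lower} has no LPS solution at $a=0$.
\end{Remark}

\begin{Remark}
The case $\rho=0$ is a statement about ordinary optimization. With exact values and gradients, a strict local minimizer of a randomly tilted function can be located to distance $\delta$ in a number of steps polynomial in the parameters above and in $\log(1/\delta)$. For comparison, finding a first-order point to exponential accuracy on a box is $\mathrm{PPAD}\cap\mathrm{PLS}$-complete in the worst case \citep{fearnley2022complexity}.
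\end{Remark}

\section{Extension: Repeated Risk Minimization}\label{sec:rrm}
\citet{li2024stochastic} motivate lazy deployment by its resemblance to RRM, the iteration $\theta_{t+1}\in\cT_a(\theta_t)$. For a nonconvex loss, $\cT_a$ can be multivalued and discontinuous. Nevertheless, for most tilts, RRM converges with no warm start and no modification.

\medskip\noindent\fbox{\begin{minipage}{.97\linewidth}
\begin{Theorem}\label{thm:rrm}
Under the assumptions of Theorem~\ref{thm:main}, the following holds with probability at least $1-mp$ over $a$. There is exactly one PS solution $\theta_{PS}$. For every initialization and every choice of minimizers, RRM satisfies
\[
\norm{\theta_t-\theta_{PS}}\le2R\,(4\rho/\mu)^{t-m-2}\qquad\text{for all }t>m+2,
\]
where $4\rho/\mu\le1/4$.
\end{Theorem}
\end{minipage}}
\medskip

The proof, in \S\ref{app:rrm}, uses the reference process only as an existence argument. Running it at $m+1$ scales produces balls of geometrically decreasing radii, each of which $\cT_a$ maps into the next. On the last ball, $\cT_a$ is a contraction.

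\section{A Matching Example}\label{sec:lower}
Theorems~\ref{thm:main} and~\ref{thm:rrm} bound the failure probability by $\rho R\sqrt d/s$, up to constants and logarithms. No method can do better, because the solution may be missing with a probability of this order.

\begin{Theorem}\label{thm:lower}
Let $d\ge1$, $G,\beta,s>0$ and $0<\rho\le\beta$. There is a problem satisfying A\ref{a:smooth}, A\ref{a:grad} and W\ref{a:w}, with $L=\beta$ and $H=5\beta^2\sqrt d/G$, that has neither a PS nor an LPS solution with probability at least
\[
1-\exp\Big(-\frac{\rho R\sqrt d}{60s}\Big).
\]
\end{Theorem}
\begin{proof}
Let $\lambda=G/(5\beta\sqrt d)$. Let $\chi:\RR\to\RR$ be the odd function whose derivative is $1$ on $[0,\lambda]$, decreases linearly to $0$ on $[\lambda,3\lambda]$, and vanishes afterwards. Then $|\chi|\le2\lambda$. Take $\mathsf Z=[-2\rho\lambda,2\rho\lambda]^d$, let $\cD(u)$ be the point mass at $(\rho\chi(u_i))_{i\le d}$, and set
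\[
\ell(\theta;z)=\ip z\theta-\Big(\beta+\frac\rho2\Big)\sum_{i=1}^d\int_0^{\theta_i}\chi(t)\,dt .
\]
We have $\norm{\nabla\ell}\le(\beta+3\rho/2)\,2\lambda\sqrt d\le G$. The matrix $\nabla^2\ell+\beta I$ is diagonal with entries in $[-\rho/2,\beta]$, and it is $(\beta/\lambda)$-Lipschitz. W\ref{a:w} holds with $L_z=1$ and $\epsilon=\rho$.

The $i$th coordinate of $\nabla J_a(\theta;\theta)$ is
\[
\beta\big(\theta_i-\chi(\theta_i)\big)+\frac\rho2\chi(\theta_i)-a_i .
\]
It is strictly increasing in $\theta_i$ and equals $\rho\theta_i/2-a_i$ on $[-\lambda,\lambda]$. Suppose that $|a_i|<\rho\lambda/2$ for some $i$. Then every $0$-SPS solution has $|\theta_i|<\lambda$, where the $i$th diagonal entry of the Hessian is $-\rho/2$. So no model is a local minimizer on its own distribution.

A standard normal variable $X$ satisfies $\PP(|X|\ge y)\le e^{-y/2}$ for all $y\ge0$. This follows from $\PP(|X|<y)\ge0.68y$ when $y\le1$, and from $\PP(|X|\ge y)\le e^{-y^2/2}$ when $y\ge1$. Hence the probability that no such $i$ exists is at most $\exp(-d\rho\lambda/(4s))=\exp(-\rho R\sqrt d/(60s))$.
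\end{proof}

The optimality asserted here concerns stability. The example does have a $0$-SPS solution, and we make no claim that such solutions become hard to find at the same threshold.

\section{Conclusions}
After a small random tilt, a nonconvex performative problem with weak feedback has a unique stable model, RRM converges to it, and a stochastic scheme reaches a locally stable model with no bias. The admissible sensitivity is of order $s/(R\sqrt d)$, up to logarithmic factors.

The warm start is a theoretical device. Its cost is a polynomial of high degree, and it uses loss values as well as gradients. We have not shown that SGD-GD from an arbitrary initialization has the same guarantee. It is also open whether the logarithms can be removed, and whether the threshold \eqref{eq:cond} can be reached when the tilt is unknown.

\appendix

\section{Proof of Lemma~\ref{lem:sens}}\label{app:sens}
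Let $\psi=J(\cdot\,;u)-J(\cdot\,;u')$. Under W\ref{a:w}, coupling the two distributions gives $\norm{\nabla\psi}\le L_zW_1(\cD(u),\cD(u'))$. Under C\ref{a:c}, we have $\norm{\nabla\psi}\le2G\,\delta_{TV}(\cD(u),\cD(u'))$. This proves \eqref{eq:s1}, and integrating along a segment gives \eqref{eq:s2}.

The Hessian of $\psi$ is $2H$-Lipschitz. For a unit vector $v$ and $t>0$, it follows that
\[
2t\norm{\nabla^2\psi(\theta)v}\le\norm{\nabla\psi(\theta+tv)-\nabla\psi(\theta-tv)}+2Ht^2\le2\rho\norm{u-u'}+2Ht^2 .
\]
Dividing by $2t$ and minimizing over $t$ gives \eqref{eq:s3}. \qed

\section{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}
Let $(x,b)$ be the state. Suppose that $\norm{hg}\le G$, so that the SGD steps are executed. With $f=J_{b+hg}(\cdot\,;x)$, they have the form
\[
y_0=x,\qquad \Delta_j=y_{j+1}-y_j=-\frac1L\big(\nabla f(y_j)+e_j\big),\qquad\norm{e_j}\le\zeta\le\frac h{100}.
\]
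By smoothness,
\[
f(y_{j+1})-f(y_j)\le-\frac L2\norm{\Delta_j}^2-\ip{e_j}{\Delta_j}\le-\frac L4\norm{\Delta_j}^2+\frac{\zeta^2}L .
\]
Put $A=\frac L4\sum_{j<K}\norm{\Delta_j}^2$. Since $1/\mu\le K/L\le2/\mu$, summation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:localize}
\Gamma(y_K)\ge A-\frac{2\zeta^2}\mu,\qquad \max_{j\le K}\norm{y_j-x}^2\le\frac{8A}\mu .
\end{equation}
Call $g$ \emph{productive} if $A>h^2/(800\mu)$ for every error sequence with $\norm{e_j}\le\zeta$. For such $g$, \eqref{eq:select} and \eqref{eq:localize} give $S\ge\Gamma(y_K)\ge h^2/(1000\mu)$.

We claim that there is a unit vector $v$, depending only on the state, with the following property. If $\ip gv\ge1/2$ and $\norm{hg}\le G$, then $g$ or its reflection $g'=g-2\ip gvv$ is productive.

\emph{Large gradient.} Suppose that $\norm{\nabla J_b(x;x)}>\nu$, and let $v$ be the direction of this gradient. Since $\ip{g'}v<0$, we have $\norm{\nabla J_{b+hg'}(x;x)}>\nu$. Using $h\le\nu\sqrt{\mu/L}\le\nu$, the first step alone gives $A\ge(\nu-\zeta)^2/(4L)\ge h^2/(5\mu)$. So $g'$ is productive.

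\emph{Small curvature.} Otherwise $\nabla^2J(x;x)$ has a unit eigenvector $v$ with eigenvalue $\lambda<\mu$. Suppose that neither $g$ nor $g'$ is productive. By \eqref{eq:localize}, there are corresponding trajectories $y_j,y_j'$ that stay within distance $D_0=h/(10\mu)$ of $x$. Let $c_j=\ip v{y_j-y'_j}$, so that $c_0=0$ and $|c_j|\le2D_0$. Linearizing each gradient at $x$ incurs an error of at most $HD_0^2/2$. Also $HD_0^2\le h/4$, because $h\le\nu\le\mu^2/H$. Thus
\[
c_{j+1}\ge\Big(1-\frac\lambda L\Big)c_j+\frac{2h\ip gv-HD_0^2-2\zeta}L\ge\Big(1-\frac\lambda L\Big)c_j+\frac h{2L}.
\]
As $\lambda<L$, all $c_j$ are nonnegative, and so $\lambda c_j\le2\mu D_0=h/5$. It follows that $c_{j+1}\ge c_j+0.3h/L$. Hence $c_K\ge0.3h/\mu>2D_0$, a contradiction. This proves the claim.

The set $\{g:|\ip gv|\ge1/2,\ \norm{hg}\le G\}$ has probability at least $0.61-h^2d/G^2\ge1/2$. The reflection preserves this set and the law of $g$. So $g$ is productive with probability at least $1/4$. Since $S\ge0$ always, $\EE[S]\ge h^2/(4000\mu)$. \qed

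\section{Proof of Lemma~\ref{lem:budget}}\label{app:budget}
Let $(x_j,b_j)$ be the model and the tilt at the start of block $j$. Let $b'_j$ be the tilt just before the contraction, so that $b_{j+1}=qb'_j$. A block adds variance $2^mh^2=\sigma^2$ to each coordinate, and therefore every $b_j$ has law $\cN(0,s^2I)$. Define
\[
Y_j=\EE[J_{b_j}(x_j;0)],\qquad W=\frac{\sigma^2R\sqrt d}s=\frac{R\sigma}m=\frac{Rs}{m^2\sqrt d}.
\]
By \eqref{eq:s2}, the score $S^{(j)}$ of block $j$ satisfies
\[
S^{(j)}\le J_{b'_j}(x_j;0)-J_{b'_j}(x_{j+1};0)+2\rho R^2+2R(\kappa_m+\zeta).
\]
The first term has mean $Y_j$, because $b'_j-b_j$ is centered and independent of $x_j$. For the second, $q^{-1}-1\le\sigma^2/(2s^2)$ gives
\[
-\EE[J_{b'_j}(x_{j+1};0)]=-Y_{j+1}+(q^{-1}-1)\,\EE\ip{b_{j+1}}{x_{j+1}}\le-Y_{j+1}+W/2 .
\]
We also have $2\rho R^2\le W/6$ by \eqref{eq:cond}, and $2R(\kappa_m+\zeta)\le2.02R\eta\sigma\le W/3$. Hence
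\[
\EE[S^{(j)}]\le Y_j-Y_{j+1}+W .
\]
Since $x_1=0$, A\ref{a:grad} gives $Y_1-Y_{M+1}\le GR+Rs\sqrt d\le2GR\le MW$. The expected total score of the blocks is thus at most $2MW$. By Lemma~\ref{lem:tree}, the expected fraction of marked epochs is at most
\[
\frac{2eMW}{S_0M2^m}=8000e\,\frac{\mu R\sqrt d}s\le\frac p{40}.
\]

The tilt in any state has law $\cN(0,\tau^2I)$ with $s^2\le\tau^2\le s^2+\sigma^2$. The density of $\cN(0,s^2I)$ relative to this law is at most $(\tau/s)^d\le\exp(1/(2m^2))\le2$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Step 1: the warm start is regular.}
Chebyshev's inequality and A\ref{a:grad} show that each estimate is inaccurate with conditional probability at most $G^2/(B\zeta^2)$. There are at most $N(K+3)$ estimates. So the actual run differs from the run with inaccurate estimates replaced with probability at most $p/8$.

Given $n$ and the tilt in the $n$th state, the warm start has the same law as the reference process. By both parts of Lemma~\ref{lem:budget}, the $n$th epoch of the run with replacements is marked with probability at most $p/20$. Also $\PP(\norm a>G)\le s^2d/G^2\le p/4$. Thus, with probability at least $1-p/2$, the pair $(\theta_0,a)$ is regular, $\norm a\le G$ and $\norm{\theta_0}\le R$. We condition on such a pair.

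\emph{Step 2: an exact solution is nearby.}
Let $r_0=\mu/(4H)$ and $F(\theta)=\nabla J_a(\theta;\theta)$. Note that $\rho\le\mu/16$. For $\theta,u\in\BB(\theta_0,r_0)$, A\ref{a:smooth} and \eqref{eq:s3} give
\[
\nabla^2J(\theta;u)\succeq\big(\mu-Hr_0-2\sqrt{H\rho r_0}\big)I\succeq\frac\mu2I .
\]
Together with \eqref{eq:s1}, this shows that on the same ball
\[
\ip{F(\theta)-F(\theta')}{\theta-\theta'}\ge\frac\mu4\norm{\theta-\theta'}^2,\qquad
\norm{F(\theta)-F(\theta')}\le2L\norm{\theta-\theta'}.
\]
As $\norm{F(\theta_0)}\le\nu$, we have $\ip{F(\theta)}{\theta-\theta_0}\ge0$ on the sphere of radius $4\nu/\mu=\sqrt p\,r_0/8$ around $\theta_0$. By Brouwer's theorem, $F$ has a zero $\theta^\star$ within this distance of $\theta_0$. It is a $(\mu/2)$-LPS solution. The equation $F(\theta^\star)=0$ also gives $\norm{\theta^\star}\le2G/\beta\le R$.

\emph{Step 3: SGD-GD converges to it.}
This is a localized form of the argument of \citet{mendler2020stochastic}. Let $V_t=\norm{\theta_t-\theta^\star}^2$, and let $\tau$ be the first $t$ with $V_t>r_0^2/4$. For $t<\tau$ we have $\theta_t\in\BB(\theta_0,r_0)$. Write $\EE_t$ for the expectation given the past. The gradient noise has variance at most $G^2$, and $\gamma_{t+1}\le\mu/(16L^2)$. So, for $t<\tau$,
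\begin{equation}\label{eq:onestep}
\EE_t[V_{t+1}]\le\Big(1-\frac{\mu\gamma_{t+1}}2+4L^2\gamma_{t+1}^2\Big)V_t+G^2\gamma_{t+1}^2
\le\Big(1-\frac{\mu\gamma_{t+1}}4\Big)V_t+G^2\gamma_{t+1}^2 .
\end{equation}
Hence $V_{t\wedge\tau}+G^2\sum_{j>t\wedge\tau}\gamma_j^2$ is a nonnegative supermartingale. The maximal inequality gives
\[
\PP(\tau<\infty)\le\frac4{r_0^2}\Big(\frac{pr_0^2}{64}+\frac{128G^2}{\mu^2t_0}\Big)\le\frac p8 .
\]

Let $Q=4R^2t_0$, so that $Q\ge t_0V_0$ and $Q\ge64G^2/\mu^2$. By \eqref{eq:onestep}, the numbers $v_t=\EE[V_t\mathbf 1_{\tau>t}]$ satisfy
\[
v_{t+1}\le\Big(1-\frac2{t+t_0}\Big)v_t+\frac Q{(t+t_0)^2}.
\]
Induction yields $v_t\le Q/(t+t_0)$. The supermartingale converges almost surely, so $V_t$ converges on $\{\tau=\infty\}$. By Fatou's lemma its limit there is $0$.

Let $\mathcal E$ be the intersection of the event in Step 1 with $\{\tau=\infty,\ V_t\to0\}$. Then $\PP(\mathcal E)\ge1-p$, and $\norm{F(\theta_t)}^2\le4L^2V_t$ gives \eqref{eq:rate}. With exact gradients, \eqref{eq:onestep} holds deterministically and without its last term. This gives the linear rate. \qed

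\section{Proof of Corollary~\ref{cor:blind}}\label{app:blind}
Use a single block, $M=1$, and define the other parameters by the same formulas as before. The proofs of Lemmas~\ref{lem:epoch} and~\ref{lem:tree} are unchanged. The block starts at $x=0$, so its expected score is at most
\[
GR+R\sqrt{(s^2+\sigma^2)d}+(\kappa_m+\zeta)R\le3GR .
\]
By Lemma~\ref{lem:tree}, the expected fraction of marked epochs in the reference process is at most $12000e\,\mu GR/\sigma^2\le p/8$.

The learner draws $n$ and the increments $hg_1,\dots,hg_{n-1}$ independently of $a$. Let $X$ be their sum. The learner starts from the working tilt $a-X$, so that the $n$th state has tilt $a$. The difference $b-a$ is known at all times, and $\ell_b=\ell_a-\ip{b-a}{\cdot}$. So all the estimates can be formed without knowing $a$.

Given $n$ and the increments, the initial tilt has law $\cN(-X,s^2I)$, against $\cN(0,s^2I)$ in the reference process. The total variation distance between the two runs is therefore at most $\EE\norm X/(2s)\le\sigma\sqrt d/(2s)=p/8$.

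The learner cannot test whether $\norm b\le2G$, and always executes the SGD steps. This matters only if $\norm a>G$, or if $\norm{b-a}>G$ at some time. The first event has probability at most $p/4$. The second has probability at most $\sigma^2d/G^2\le p/8$, by Kolmogorov's inequality applied to the increments in reverse order. Inaccurate estimates contribute another $p/8$.

Hence, with probability at least $1-3p/4$, the pair $(\theta_0,a)$ is regular, $\norm a\le G$ and $\norm{\theta_0}\le R$. Steps 2 and 3 of \S\ref{app:main} complete the proof. \qed

\section{Proof of Theorem~\ref{thm:rrm}}\label{app:rrm}
When $\norm b\le2G$, every minimizer of $J_b(\cdot\,;u)$ lies in $\BB(0,R)$, by the first-order condition.

\emph{Step 1: growth at each scale.}
Fix $j\in\{0,\dots,m\}$ and put $h_j=2^{-j/2}\sigma$. Modify the reference process as follows. Blocks have depth $j$, and $h_j$ replaces $h$, also in $\kappa_k$ and $S_0$. Gains are computed exactly, so $\zeta=0$. In an epoch, the SGD steps are replaced by a measurable choice of a global minimizer of $J_b(\cdot\,;x)$. The values of $\eta,\sigma,q,M$ are unchanged. Mark an epoch if its state $(x,b)$ has $\norm b\le G$ and some $y\in\RR^d$ satisfies
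\[
J_b(y;x)-J_b(x;x)<h_j\norm{y-x}-h_j^2/\mu .
\]

At a marked epoch, this $y$ has gain at least $h_j^2/\mu$ under the new tilt whenever $\ip g{y-x}\ge\norm{y-x}$. With probability at least $0.15-\sigma^2d/G^2\ge0.1$, this inequality holds and $\norm{h_jg}\le G$. The global minimizer gains at least as much as $y$, so the conclusion of Lemma~\ref{lem:epoch} holds.

The proofs of Lemmas~\ref{lem:tree} and~\ref{lem:budget} use only two facts about an epoch: that conclusion, and that its output lies in $\BB(0,R)$. A block still has variance $2^jh_j^2=\sigma^2$ and top coefficient $\kappa_j=\eta\sigma$. So both lemmas apply to the modified process.

Let $\mathcal B_j$ be the set of tilts $b$ for which $(x,b)$ is marked for every $x\in\BB(0,R)$. An epoch whose tilt lies in $\mathcal B_j$ is marked, so Lemma~\ref{lem:budget} gives $\PP(a\in\mathcal B_j)\le p/20$. Take a union bound over $j$. With probability at least $1-p/4-(m+1)p/20\ge1-mp$, we have $\norm a\le G$, and there are $x_0,\dots,x_m\in\BB(0,R)$ such that
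\begin{equation}\label{eq:growth}
J_a(y;x_j)-J_a(x_j;x_j)\ge h_j\norm{y-x_j}-h_j^2/\mu\qquad\text{for all }y\in\RR^d .
\end{equation}
The rest of the proof is deterministic.

\emph{Step 2: RRM passes through the scales.}
Let $\BB_i=\BB(x_i,2h_i/\mu)$ for $0\le i\le m$, and let $\BB_{-1}=\BB(0,R)$. If $y\in\cT_a(u)$, then \eqref{eq:s2} and \eqref{eq:growth} give
\[
0\ge J_a(y;u)-J_a(x_i;u)\ge\big(h_i-\rho\norm{u-x_i}\big)\norm{y-x_i}-h_i^2/\mu .
\]
Therefore
\begin{equation}\label{eq:imp1}
\rho\norm{u-x_i}\le h_i/2\quad\Longrightarrow\quad\cT_a(u)\subseteq\BB_i .
\end{equation}
Next let $j\ge i$ and $D=\norm{x_i-x_j}$. Add \eqref{eq:growth} at $x_i$ with $y=x_j$ to \eqref{eq:growth} at $x_j$ with $y=x_i$. By \eqref{eq:s2},
\[
\rho D^2\ge h_i(D-h_i/\mu)+h_j(D-h_j/\mu).
\]
If $D>2h_i/\mu$, the right side exceeds $h_iD/2$. Therefore
\begin{equation}\label{eq:imp2}
\rho\norm{x_j-x_i}\le h_i/2\quad\Longrightarrow\quad x_j\in\BB_i .
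\end{equation}

We have $\rho\operatorname{diam}(\BB_{i-1})\le h_i/2$ for every $i$. For $i=0$ this reads $2\rho R\le\sigma/2$, which follows from \eqref{eq:cond}. For $i\ge1$ it reads $4\sqrt2\rho/\mu\le1/2$, which follows from $\rho\le\mu/16$. Induction on $i$, using \eqref{eq:imp1} and \eqref{eq:imp2}, now shows that $x_i,\dots,x_m\in\BB_i$ and $\cT_a(\BB_{i-1})\subseteq\BB_i$. Also $\cT_a(\BB_m)\subseteq\BB_m$ by \eqref{eq:imp1}. Since $\theta_1\in\BB_{-1}$, every RRM sequence lies in $\BB_m$ from time $m+2$ on.

\emph{Step 3: contraction at the last scale.}
Let $D=2h_m/\mu$ be the radius of $\BB_m$. Since $h_m=h\le\nu$, we have $HD\le\mu/64$. For a unit vector $v$, add \eqref{eq:growth} at the two points $y=x_m\pm Dv$. Taylor's theorem gives
\[
D^2\,v^\top\nabla^2J(x_m;x_m)v+\frac{HD^3}3\ge2\Big(h_mD-\frac{h_m^2}\mu\Big)=\frac{\mu D^2}2 .
\]
By A\ref{a:smooth} and \eqref{eq:s3}, for all $\theta,u\in\BB_m$,
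\[
\nabla^2J(\theta;u)\succeq\Big(\frac\mu2-\frac43HD-2\sqrt{H\rho D}\Big)I\succeq\frac\mu4I .
\]
Let $u,u'\in\BB_m$, $y\in\cT_a(u)$ and $y'\in\cT_a(u')$. Both minimizers lie in $\BB_m$ and are stationary for their own objectives. So, by \eqref{eq:s1},
\[
\frac\mu4\norm{y-y'}\le\norm{\nabla J_a(y';u)}\le\rho\norm{u-u'}.
\]
Thus $\cT_a$ is single-valued on $\BB_m$ and is a contraction there, with factor $4\rho/\mu$. Its fixed point $\theta_{PS}$ is a PS solution. The stated rate follows because $\theta_{m+2}$ and $\theta_{PS}$ lie in $\BB(0,R)$. Any PS solution gives a constant RRM sequence, and so equals $\theta_{PS}$. \qed

\end{document}
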